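# Lifted Inference with ε-Equivalent Factors: An Approximation Scheme for Relations of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference handles large domains by exploiting identical potentials, but potentials learned from data agree only up to a factor $1+\varepsilon$. The ε-Advanced Colour Passing (ε-ACP) algorithm replaces such potentials by their mean. For fixed $\varepsilon$, this can distort the odds of a query by a factor exponential in the domain size $n$. We show that the error can be avoided when the uncertain relations have bounded degree. For every fixed $\varepsilon$, however large, we give a fully polynomial randomised approximation scheme and an approximate sampler under three assumptions: each object occurs in boundedly many tuples, present tuples of the same type have ε-equivalent potentials, and the potentials of absent tuples are symmetric. Relations may have any fixed arity, and objects may have arbitrary individual potentials and degree constraints. Under these assumptions, the result covers asymmetric weighted model counting for two-variable logic with counting. The degree of the polynomial depends on $\varepsilon$ and the relational signature. Dropping any one of the three assumptions makes approximation NP-hard.

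## 1 Introduction

Parametric factor graphs (PFGs) describe many objects by a few shared potential tables, and lifted inference exploits this sharing. A learned model has no exactly shared tables, because each estimate carries its own error. The natural repair is to average tables that are nearly equal, but small deviations accumulate over a large domain. For instance, averaging the potentials $1$ and $1.1$ in a model of $10^4$ employees can move a query result from below $0.01$ to above $0.99$ (Example 1). We therefore ask whether a model that is symmetric only up to a *constant* factor still admits efficient inference with arbitrarily small error.

Poole (2003) introduced lifted variable elimination, and Milch et al. (2008) added counting random variables (randvars). With symmetric weights, inference takes time polynomial in the domain size for models with two logical variables (Van den Broeck 2011), even with counting quantifiers (Kuželka 2021). The same holds for sampling (Wang et al. 2024). Exact methods tolerate binary asymmetries of low Boolean rank (Van den Broeck and Darwiche 2013) or bounded treewidth (Kůla et al. 2025), but estimation errors have neither property. Van den Broeck and Niepert (2015) use approximate symmetries to propose Markov chain moves, without a general bound on the mixing time. Luttermann et al. (2025) introduce ε-equivalence and the ε-ACP algorithm, later extended to symmetries within factors (Luttermann et al. 2026). Their bound on the change in log-odds grows linearly with the number of factors.

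Some special cases of our question are covered by approximate counting. Jerrum, Sinclair and Vigoda (2004) approximate permanents. Barvinok and Samorodnitsky (2011) estimate weighted perfect matchings of hypergraphs within a polynomial factor when the weights have bounded ratio. In both cases the degrees are prescribed, whereas in a relational model they depend on hidden states. For sums over hidden states, mean-field bounds leave an error in $\ln Z$ that is polynomial in $n$ (Jain, Koehler and Risteski 2019), and Koehler, Lee and Risteski (2022) obtain relative error for Ising models of approximately low rank.

We contribute an approximation scheme for ε-equivalent models with relations of bounded degree and symmetric potentials for absent tuples. The scheme works for every constant $\varepsilon$ and permits hidden states, arbitrary unary evidence and cardinality constraints. To our knowledge, no polynomial guarantee was known for this class. The main step shows that a variational problem determines $\ln Z$ up to $O(\ln n)$. Objects are still grouped, but the groups serve to solve this problem, and every potential keeps its original value. The result is theoretical, as the degree of the polynomial is very large.

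Section 2 defines the models. Section 3 states the main theorem and develops the algorithm, and Section 4 bounds its error. Section 5 shows that the assumptions are needed. Longer proofs are in Appendix A.

## 2 Background

A factor graph assigns to each joint assignment of its randvars, called a *world*, the product of the potentials of its factors. The sum $Z$ of these weights is the *partition function*. A query $P(\text{event}\mid\text{evidence})$ is a ratio of two such sums. We allow zero potentials to express hard constraints.

**Definition 1 (ε-Equivalence, Luttermann et al. 2025).** Two positive potentials are *ε-equivalent* if each is at most $1+\varepsilon$ times the other. Two factors with aligned arguments are ε-equivalent if this holds in every row of their tables.

**Example 1.** A company has $s$ employees and $s$ desks. Either the office is closed and nobody has a desk, or it is open and employees and desks are matched bijectively. Sitting at a desk has potential $1+\varepsilon$ for half of the employees and $1$ for the others. ε-ACP replaces both values by $1+\varepsilon/2$, which multiplies the odds of an open office by
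$$\left(\frac{1+\varepsilon/2}{\sqrt{1+\varepsilon}}\right)^{s}.$$
For $\varepsilon=0.1$ and $s=10^4$, this factor exceeds $8\cdot10^4$. With a suitable prior, the true probability is below $0.01$ and the averaged one is above $0.99$.

We work with a normal form in which the state of an object records both its attributes and its degrees.

**Definition 2 (Linked Model).** A *signature* consists of a finite set $Q$ of *states* and finitely many *link types*. A type $c$ has $r_c\ge2$ argument positions, called its *ports*, and each port $p$ has a degree function $d_p\colon Q\to\mathbb N_0$.

A *world* on the objects $[n]$ consists of a state vector $x\in Q^n$ and a set of links. A link of type $c$ places distinct objects at the ports of $c$. No two links have the same set of objects, and object $i$ occurs at port $p$ exactly $d_p(x_i)$ times.

A *linked model* gives a world the weight
$$g(\operatorname{hist}(x))\prod_{i=1}^n f_i(x_i)\prod_{\text{links }(c,\boldsymbol i)}w_c(\boldsymbol i),$$
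where $\operatorname{hist}(x)$ counts the objects in each state. The rational tables $g\ge0$, $f_i\ge0$ and $w_c>0$ form the input. The model is *ε-uniform* if, for each $c$, the values of $w_c$ are pairwise ε-equivalent.

No symmetry is required of the factors $f_i$. They express evidence and individual degree constraints, and they can separate constantly many sorts of objects, such as employees and desks. The factor $g$ absorbs cardinality constraints and symmetric interactions between unlinked objects.

Exact inference in ε-uniform models is #P-hard for every $\varepsilon>0$. Indeed, for a 0/1 matrix $A$, the permanent of $(1+tA_{ij})$ at $t\in(0,\varepsilon]$ determines $\operatorname{per}A$ by interpolation. We therefore aim for a *fully polynomial randomised approximation scheme* (FPRAS). An FPRAS returns $Z$ up to a factor $1\pm\delta$ with probability at least $3/4$, in time polynomial in the input size and $1/\delta$.

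Throughout, $q=|Q|$, $r=\max_c r_c$, $\Delta=\max_a\sum_p d_p(a)$ and $n\ge r$. Implicit constants depend only on the signature and $\varepsilon$.

## 3 Inference without Averaging

**Theorem 1.** Fix a signature and any $\varepsilon>0$. For ε-uniform linked models with this signature, the following hold.

1. A deterministic polynomial-time algorithm decides whether $Z=0$ and otherwise computes $\ln Z$ up to $O(\ln n)$.
2. There is an FPRAS for $Z$.
3. If $Z>0$, a world can be sampled within total variation distance $\delta$ in time polynomial in the input size and $\ln(1/\delta)$.

Evidence on states only changes the $f_i$. Hence queries about states are answered with *relative* error $\delta$, even under very unlikely unary evidence. The theorem applies to $\mathrm C^2$, two-variable logic with counting quantifiers, as follows.

**Corollary 2.** Fix a $\mathrm C^2$ sentence $\Gamma$ over unary and binary predicates, a number $\Delta$ and $\varepsilon>0$. Let the worlds be the structures on $[n]$ that satisfy $\Gamma$ and given cardinality constraints, and in which each object shares a true binary atom with at most $\Delta$ other objects. Give a world the weight $\prod_i\phi_i\prod_{i\ne j}\phi_{ij}$, where

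- $\phi_i$ is any non-negative factor on the atoms that mention only $i$, and
- the $\phi_{ij}$ are pairwise ε-equivalent factors on the atoms that mention only objects in $\{i,j\}$, and they coincide whenever all atoms mentioning both $i$ and $j$ are false.

Then the conclusions of Theorem 1 hold.

In weighted model counting, the weights of negative binary literals can be normalised to one. The second condition then asks only that the odds of the ground atoms of each binary predicate agree up to a constant factor.

### 3.1 Summing Out the Links

A *soft assignment* is a row-stochastic $n\times q$ matrix $m$, and $\operatorname{hist}(m)$ is its vector of column sums. We identify a state vector with its 0/1 matrix. The *mass* of a port and its distribution on the objects are
$$N_p(m)=\sum_{i,a}d_p(a)m_{ia},\qquad \mu_p(m)(i)=\frac1{N_p(m)}\sum_a d_p(a)m_{ia}.$$
Masses depend only on the histogram. A histogram is *balanced* if all ports of each type $c$ have the same mass $M_c$, which is then the number of links of that type. Only balanced histograms occur in worlds. After rescaling $w_c$ and compensating in $g$, we assume $1\le w_c\le1+\varepsilon$. We set $w_c=1$ on tuples that repeat an object.

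Fix a type and omit its index. For a tensor $K$ and vectors $z=(z_p)_p$, write $K[z]=\sum_{\boldsymbol i}K(\boldsymbol i)\prod_p z_p(i_p)$. For a set $J$ of ports, $K[y_J,\mu]$ uses $y_p$ at the ports in $J$ and $\mu_p$ elsewhere. For probability vectors $\mu=(\mu_p)_p$, define
$$\Phi(\mu)=\min_{u}\ \mathbb E_{\boldsymbol i\sim\otimes_p\mu_p}\Big[U(\boldsymbol i)+w(\boldsymbol i)e^{-U(\boldsymbol i)}-1\Big],\qquad U(\boldsymbol i)=\sum_pu_p(i_p).$$
This is the convex problem of tensor scaling, or entropic optimal transport.

**Lemma 3.** It holds that $0\le\Phi\le\ln(1+\varepsilon)$. For every $\mu$, there is a minimiser $u$ with entries $O(1)$ such that the *scaled kernel* $K=we^{-U}$ satisfies, for all probability vectors $\nu$ and $y=\nu-\mu$,
$$-O(\|y\|_1^2)\le\Phi(\nu)-\sum_p\langle u_p,\nu_p\rangle\le\sum_{|J|\ge2}K[y_J,\mu]=O(\|y\|_1^2).\tag{1}$$

Next we pass to the configuration model (Bollobás 1980). Object $i$ receives $d_p(x_i)$ *stubs* at port $p$. A *configuration* partitions the stubs of each type $c$ into $M_c$ links with one stub per port, which is possible in $(M_c!)^{r_c-1}$ ways. Let $G_c(x)$ be the average product of the link potentials over these ways. The following estimate is due to Barvinok and Samorodnitsky (2011), and Lemma 3 gives a short proof.

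**Lemma 4.** For stub sets of size $M\ge1$ at every port, with object distributions $\mu$, it holds that $|\ln G-M\Phi(\mu)|=O(\ln(M+1))$.

*Proof.* The error is zero for $M=1$. A random link of a uniform configuration is a uniform stub tuple $\boldsymbol s$. Thus $G=\mathbb E[w(\boldsymbol s)G^{-\boldsymbol s}]$, where the superscript denotes removal of $\boldsymbol s$. Since $\mu^{-\boldsymbol s}_p=(M\mu_p-\delta_{s_p})/(M-1)$, Eq. (1) gives
$$(M-1)\Phi(\mu^{-\boldsymbol s})=M\Phi(\mu)-U(\boldsymbol s)+O(1/M).$$
As $\mathbb E[we^{-U}]=1$, the error grows by $O(1/M)$ from $M-1$ to $M$. ∎

A configuration is *simple* if no link repeats an object and no two links have the same set of objects. Each world arises from exactly $\prod_{i,p}d_p(x_i)!$ simple configurations.

Call a type *small* if $M_c\le M_0$, for a sufficiently large constant $M_0$. A balanced histogram is *admissible* if the stubs of its small types have a simple configuration. This test involves $O(1)$ objects, and the histogram of every world passes it.

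**Lemma 5.** If $\operatorname{hist}(x)$ is admissible, simple configurations carry an $n^{-O(1)}$ fraction of the total weight of the configurations for $x$.

We can now summarise the links by a function of the states. For any soft assignment, put
$$H(m)=\sum_c N_c(m)\,\Phi_c\big((\mu_p(m))_{p\in c}\big),\qquad N_c(m)=\min_{p\in c}N_p(m),$$
where a summand is zero if $N_c(m)=0$. For a balanced histogram $h$, it remains to estimate
$$W=\sum_{x:\operatorname{hist}(x)=h}e^{H(x)}\prod_if_i(x_i).$$

### 3.2 Finding the Groups

Let $\mathcal P$ be the polytope of soft assignments that have histogram $h$ and vanish where $f$ does. It is an integral transportation polytope, so $W=0$ exactly if $\mathcal P$ is empty. Otherwise, we approximate $\ln W$ by the maximum over $\mathcal P$ of
$$F(m)=H(m)+\sum_{i,a}m_{ia}\ln\frac{f_i(a)}{m_{ia}}.$$

Let $b\in\mathcal P$ maximise the second summand. Its support is maximal in $\mathcal P$, because the entropy has infinite slope at zero. On this support, the Lagrange conditions give $\ln b_{ia}=\ln f_i(a)+\alpha_i+\beta_a$. Replacing $f$ by $b$ therefore lowers both $\ln W$ and $F$ by the constant $\sum b_{ia}\ln(f_i(a)/b_{ia})$. From now on we assume $f=b$, so that
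$$F(m)=H(m)-\operatorname{KL}(m\|b),\qquad \operatorname{KL}(m\|b)=\sum_{i,a}m_{ia}\ln\frac{m_{ia}}{b_{ia}}.$$

**Lemma 6.** The function $H$ is $L$-Lipschitz in $\ell_1$ for a constant $L\ge1$. Put $\Lambda=qL$ and $T=e^{2(L+\Lambda)}$. Every maximiser $m^*$ of
$$F^\Lambda(m)=F(m)-\Lambda\|\operatorname{hist}(m)-h\|_1$$
over all soft assignments lies in $\mathcal P$ and satisfies $b/T\le m^*\le Tb$.

We may therefore choose the groups relative to $b$. For a port of a type with $M_c\ge1$, let $\rho_p=\mu_p(b)$ and $\|z\|_{\rho_p}^2=\sum_iz(i)^2/\rho_p(i)$, with $0/0=0$.

**Definition 3 (Regular Grouping).** A partition of the objects into groups is *γ-regular* if the following holds for every type $c$ with $M_c\ge1$ and every port $p\in c$. There is a tensor $\bar w$ with entries in $[1,1+\varepsilon]$ that depends on the object at $p$ only through its group and satisfies, for all $z$,
$$|(w_c-\bar w)[z]|\le\gamma\prod_{p'\in c}\|z_{p'}\|_{\rho_{p'}}.$$

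The next lemma is a weighted form of weak regularity (Frieze and Kannan 1999).

**Lemma 7.** For every constant $\gamma>0$, a γ-regular partition into constantly many groups can be computed in polynomial time.

*Proof.* View $w_c$ as a kernel between $L^2(\rho_p)$ and $L^2(\otimes_{p'\ne p}\rho_{p'})$. Its Hilbert–Schmidt norm is at most $1+\varepsilon$, so at most $4(1+\varepsilon)^2/\gamma^2$ singular values exceed $\gamma/2$. Project each row $w_c(i,\cdot)$ onto the corresponding right singular functions. The projections lie in a ball of radius $1+\varepsilon$ and constant dimension. Cut this ball into pieces of diameter $\gamma/2$, group the objects accordingly, and take the common refinement over all ports.

Let $\bar w$ average the rows within each group with weights $\rho_p$, and set $\bar w=1$ on groups of weight zero. The projected and the remaining part of $w_c-\bar w$ each have operator norm at most $\gamma/2$. ∎

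### 3.3 The Estimation Algorithm

The function $F$ need not be concave. It becomes nearly concave once the number of objects in each group and state is fixed. Algorithm 1 enumerates these numbers, as lifted variable elimination does for counting randvars. Its ascent direction on the support of $b$ is
$$\nabla(m)_{ia}=\sum_pd_p(a)u_p(i)-\ln(m_{ia}/b_{ia}),$$
where $u$ comes from Lemma 3 at $\mu(m)$ and ports of mass zero are omitted.

> **Algorithm 1: Estimating $W$**
>
> **Input:** A balanced histogram $h$ and tables $f_i$, $w_c$.
>
> ▷ *Phase I: Normalise the individual factors*
> 1. If $\mathcal P=\emptyset$, report $W=0$. Otherwise replace $f$ by $b$.
>
> ▷ *Phase II: Group the objects*
>
> 2. Compute a γ-regular partition for a sufficiently small constant $\gamma$.
>
> ▷ *Phase III: Optimise for every table of counts*
>
> 3. For each integer table $(t_{Va})$ with entries in $[0,n]$, form the cell of all $m\in\mathcal P$ with $b/T\le m\le Tb$ and $t_{Va}\le\sum_{i\in V}m_{ia}\le t_{Va}+1$ for all groups $V$ and states $a$.
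> 4. In each non-empty cell, start anywhere and repeat $n^2$ times: replace $m$ by the Euclidean projection of $m+\nabla(m)/n$ onto the cell.
> 5. Return the largest value of $F$ encountered as the estimate of $\ln W$.

## 4 Bounding the Error of the Estimate

The analysis rests on two lemmas. The first transfers regularity from $w$ to the scaled kernels. For $A\ge1$ and $0\le\eta\le1$, call a vector $z$ at port $p$ *$(A,\eta)$-tame at scale $s$* if
$$\|z\|_1\le s\quad\text{and}\quad z=z'+z''\ \text{ with }\ \|z'\|_{\rho_p}\le As,\quad\|z''\|_1\le\eta s.$$

**Lemma 8.** Let the grouping be γ-regular. Let $K$ be the scaled kernel at $\mu$, where every $\mu_p$ is $(A,\eta)$-tame at scale $1$. For each port $p$, there is a tensor $\bar K$ with entries $O(1)$ that depends on the object at $p$ only through its group, such that
$$|(K-\bar K)[z]|\le C(\gamma A^r+\eta)\prod_{p'}s_{p'}$$
whenever each $z_{p'}$ is $(A,\eta)$-tame at scale $s_{p'}$. The constants do not depend on $A$, $\eta$ or $\gamma$.

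The second lemma refines the pinning technique of Montanari (2008) and Raghavendra and Tan (2012). It reveals a constant fraction of the objects and bounds the remaining dependence by the *total correlation*
$$I=\sum_i\operatorname{Ent}(x_i)-\operatorname{Ent}(x),$$
where $\operatorname{Ent}$ denotes entropy. It matters that the bound grows only like $\sqrt I$, and that it remains useful when a type involves few of the objects.

**Lemma 9.** Let $x$ be a random state vector with fixed histogram, mean $m$ and total correlation $I$. Suppose all ports of a type have mass at least $M\ge1$, and put $y_p=\mu_p(x)-\mu_p(m)$. Then there is $\tau\in[1/4,1/2]$ with the following property.

Let $S$ contain each object with probability $\tau$, independently of the other objects and of $x$. Let $\pi_j$ be the law of $x_j$ given $S$ and $x_S$, and put
$$\kappa=\sum_{j\notin S}\operatorname{KL}(\pi_j\|m_j),\qquad z_p=\mathbf 1_{S^c}\,\mathbb E[y_p\mid S,x_S].$$
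Then $\mathbb E\kappa\le2I$ and, for every set $J$ of ports of the type,
$$\Big\|(1-\tau)^{|J|}\,\mathbb E\bigotimes_{p\in J}y_p-\mathbb E\bigotimes_{p\in J}z_p\Big\|_1=O\Big(\frac{1+\sqrt I}{M}\Big).$$

**Theorem 10.** If $h$ is balanced and $\mathcal P\ne\emptyset$, then $|\ln W-\max_{\mathcal P}F|=O(\ln n)$.

*Proof Sketch.* Every $m\in\mathcal P$ is the mean of a distribution with histogram $h$ and total correlation $O(\ln n)$, which gives the lower bound. For the upper bound, we condition on the state counts of every group. Dependence between the objects then costs entropy $I$, but by Lemmas 8 and 9 it gains at most $I/2+O(\sqrt I+\ln n)$ in $H$. Appendix A gives the full proof. ∎

**Theorem 11.** Algorithm 1 runs in polynomial time and, if $\mathcal P\neq\emptyset$, returns $\max_{\mathcal P}F$ up to $O(1)$.

To remove the remaining polynomial factor, we use the theorem of Sinclair and Jerrum (1989) in the following form. Consider a rooted tree of polynomial depth and branching, with efficiently computable non-negative rational leaf weights. Suppose the weight below any node can be estimated within a polynomial factor in polynomial time. Then the total weight has an FPRAS, and leaves can be sampled in proportion to their weights within distance $\delta$, in time polynomial in the input size and $\ln(1/\delta)$. Weights reduce to their unweighted setting by clearing denominators and appending a binary counter to each leaf.

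*Proof of Theorem 1.* Put $\hat f_i(a)=f_i(a)/\prod_pd_p(a)!$. Build a tree that first chooses an admissible histogram $h$, then the states one at a time, and then the links. At each link step, it chooses the partners of the first unmatched stub. A complete configuration with histogram $h$ has weight $g(h)\prod\hat f_i(x_i)\prod w_c$, and other leaves have weight zero.

By Lemma 4, the weight below a node that has fixed $h$ and some states is within a factor $n^{O(1)}$ of
$$g(h)\,W\prod_c(M_c!)^{r_c-1}.$$
Here $W$ uses $\hat f$, with the fixed states entered as evidence. Theorems 10 and 11 estimate $W$. Below a node that has fixed all states, Lemma 4 applies directly to the remaining stubs. At the root, we add the estimates for all histograms.

Hence the total configuration weight has a deterministic polynomial-factor estimate, an FPRAS and a sampler. The value $Z$ is this total times the probability that a configuration is simple, which is $n^{-O(1)}$ by Lemma 5. This proves the first claim. Estimating that probability by sampling proves the second, and rejecting non-simple configurations proves the third. ∎

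## 5 Limits of the Approach

**Theorem 12.** Approximating $Z$ within a factor of two is NP-hard in each of the following settings.

1. Corollary 2, for any fixed rational $\varepsilon>0$, if only the out-degrees are bounded.
2. Corollary 2, for any fixed rational $\varepsilon>0$, if the $\phi_{ij}$ need not coincide on unrelated pairs.
3. Theorem 1, for a fixed signature, if $\varepsilon$ may be as large as $n^\beta$ for any fixed $\beta>0$.

*Proof.* (1) Take an instance of exact cover with $3s$ elements and $t$ triples. Create one object per triple and $N$ objects per element. Require
$$\forall x\,\exists^{=1}y\,R(x,y),\qquad\forall x\forall y\,\big(R(x,y)\to Hub(y)\big),\qquad|Hub|=s,$$
and let unary evidence restrict the hubs to triples. A true atom $R(i,j)$ has potential $1+\varepsilon$ if the element of $i$ belongs to triple $j$. All other potentials are $1$.

A choice of hubs that covers element $e$ exactly $c_e$ times has total weight $s^t\prod_e(s+\varepsilon c_e)^N$, where $\sum_ec_e=3s$. An exact cover has weight $s^t(s+\varepsilon)^{3sN}$. Any other vector $(c_e)$ majorises $(2,1,\dots,1,0)$, so its weight is at most $(1-\varepsilon^2/(s+\varepsilon)^2)^N$ times as large. There are at most $2^t$ choices, so $N\ge(t+3)(s+\varepsilon)^2/\varepsilon^2$ separates the two cases.

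(2) Take a Max-Cut instance on $v$ vertices with optimum $c$. Replace each vertex by $N$ objects with one Boolean attribute. For each pair of copies of adjacent vertices, disagreement has potential $1+\varepsilon$. All other potentials are $1$. Then
$$(1+\varepsilon)^{N^2c}\le Z\le2^{vN}(1+\varepsilon)^{N^2c},$$
and a factor-two estimate determines $c$ once $N>(v+2)/\log_2(1+\varepsilon)$.

(3) For some $\alpha>0$, it is NP-hard to distinguish instances of three-dimensional matching that have a perfect matching of size $s$ from those whose matchings have size at most $(1-\alpha)s$ (Petrank 1994). Let there be $t$ triples. Link each element to exactly one triple, and each triple to zero or three elements. Give incident pairs potential $1+\varepsilon$ and other pairs potential $1$.

In the first case, $Z\ge(1+\varepsilon)^{3s}$. In the second, $Z\le t^{3s}(1+\varepsilon)^{(3-\alpha)s}$. Choose $\varepsilon=\lceil(2t)^{3/\alpha}\rceil$ and add unlinked objects until $\varepsilon\le n^\beta$. ∎

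## 6 Conclusion

Averaging ε-equivalent potentials can reverse the answer to a query on a large domain. For relations of bounded degree with symmetric potentials on absent tuples, ε-equivalence nevertheless suffices for polynomial-time inference with arbitrarily small error, at every constant $\varepsilon$. The degree of our polynomial grows with the number of regular groups and is far too large for direct use. Whether a degree independent of $\varepsilon$, or a deterministic scheme, is possible remains open.

## A Missing Proofs

### Proof of Corollary 2

The *record* of an object lists the truth values of its own atoms and of all subformulas of $\Gamma$ with at most one free variable. A link type consists of two records and a non-empty set of true atoms between the two objects. A state consists of a record and a degree for each port. The degrees sum to at most $\Delta$ and vanish at ports that prescribe a different record.

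Consider a subformula $\exists^{\ge t}y\,\psi(x,y)$. Its body is a Boolean combination of atoms, equalities and recorded formulas. At an object $i$, the state determines the witnesses among $i$ and its neighbours. The records of the non-neighbours are obtained by subtraction from the histogram. Thus the histogram determines whether all records are consistent. By induction on subformulas, each structure has exactly one consistent assignment of records.

The histogram also determines the truth of $\Gamma$, all predicate cardinalities, and the product of the potentials of unlinked pairs. Let $g$ be this product if all conditions hold and zero otherwise. Let $f_i$ be given by $\phi_i$. A link on $(i,j)$ receives potential $\phi_{ij}\phi_{ji}/2$, where the division compensates for its two orientations. The resulting linked model is $((1+\varepsilon)^2-1)$-uniform. It has the same partition function and induces the same distribution on structures. ∎

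### Proof of Lemma 3

The value $\Phi$ is monotone in $w$ and equals $\ln w$ for constant $w$, which gives its range. The objective is coercive in the restriction of $U$ to the support of $\otimes\mu_p$, so the minimum is attained. Optimality gives
$$e^{u_p(i)}=\mathbb E\Big[w(\boldsymbol i)\,e^{-\sum_{p'\ne p}u_{p'}(i_{p'})}\ \Big|\ i_p=i\Big]\tag{2}$$
on the support of $\mu_p$. We use Eq. (2) to define $u_p$ elsewhere.

Each $u_p$ then varies by at most $\ln(1+\varepsilon)$, and $K[\mu]=1$. Hence $\ln K$ and $U$ are $O(1)$. After shifting constants between the ports, every $u_p$ is $O(1)$ as well.

Using $u$ as a candidate for $\nu$ gives $\Phi(\nu)\le\sum_p\langle u_p,\nu_p\rangle+K[\nu]-1$. In the expansion of $K[\mu+y]$, the linear terms vanish by Eq. (2). This proves the upper bound.

For the lower bound, put $D=\|y\|_1$. We may assume that $D$ is below a small constant, since all terms are bounded. Take expectations under $\otimes\nu_p$, and let $k_p(i)=\mathbb E[K\mid i_p=i]=1+O(D)$. Define
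$$K'(\boldsymbol i)=K(\boldsymbol i)-\sum_p\big(k_p(i_p)-1\big)+(r_c-1)\big(K[\nu]-1\big).$$
Then $K'=K+O(D)>0$ and $\mathbb E[K'\mid i_p]=1$ for all $p$.

Every candidate has the form $U+V$ with $V=\sum_pv_p(i_p)$, and $\mathbb E[K'V]=\mathbb EV$. From $Ke^{-V}\ge K'(1-V-\ln(K'/K))$, its objective is at least $\mathbb EU-\mathbb E[K'\ln(K'/K)]$. Finally,
$$\mathbb E\Big[K'\ln\frac{K'}K\Big]\le1-K[\nu]+\mathbb E\frac{(K'-K)^2}{K}=O(D^2).\qquad∎$$

### Proof of Lemma 5

Draw a configuration in proportion to its weight. The types are independent. The small types have $O(1)$ configurations of comparable weight, so they form a simple configuration with constant probability. Condition on one such outcome.

For any other type, relabelling $r_c$ stubs changes at most $r_c$ links. In the notation of Lemma 4, this gives $G^{-\boldsymbol s}\le(1+\varepsilon)^{r_c}G^{-\boldsymbol s'}$ for all $\boldsymbol s,\boldsymbol s'$. A given stub tuple $\boldsymbol s$ is therefore a link with probability
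$$\frac{w(\boldsymbol s)\,G^{-\boldsymbol s}}{M_c^{r_c-1}\,G}=O\big(M_c^{1-r_c}\big).$$
The same bound holds after conditioning on one other link.

Call a link of a non-small type *bad* if it repeats an object or has the same object set as another link. Only $O(M_c^{r_c-1})$ stub tuples repeat an object, so they contribute $O(1)$ bad links in expectation. Now let $M_c\le M_{c'}$, where $c'$ is not small. Each of the $M_c$ links of type $c$ shares its object set with $O(1)$ other stub tuples of type $c'$, each present with conditional probability $O(1/M_{c'})$. Thus the expected number of bad links is bounded independently of $M_0$. With probability at least $1/2$, there are at most $C$ of them, for a constant $C$ independent of $M_0$.

Let $e_1$ be a bad link of type $c$. Choose links $e_2,\dots,e_{r_c}$ of that type that are not bad, such that no link meets two of $e_1,\dots,e_{r_c}$. Each choice excludes $O(1)$ links, so this is possible for large $M_0$. Replace these links by $r_c$ new ones, the $t$-th of which takes its $s$-th stub from $e_{s+t}$, with indices modulo $r_c$.

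Each new link has one object from each replaced link. It therefore repeats no object, and its object set differs from that of every old link. Different new links contain different objects of $e_2$. Hence the number of bad links decreases.

At most $C$ such switches give a simple configuration. They alter $O(1)$ links, so they change the weight by a constant factor, and each result has $n^{O(1)}$ preimages. ∎

### Proof of Lemma 6

By Lemma 3, $\Phi_c$ is bounded and Lipschitz. The mass $N_c$ is Lipschitz as well. Non-negative vectors $v,v'$ with masses $N,N'>0$ satisfy
$$\min(N,N')\,\|v/N-v'/N'\|_1\le2\|v-v'\|_1.$$
Together, these facts show that $H$ is Lipschitz.

Consequently, $m^*$ also maximises the concave function
$$-L\|m-m^*\|_1-\operatorname{KL}(m\|b)-\Lambda\|\operatorname{hist}(m)-h\|_1.$$
The sum rule for subdifferentials gives $m^*_{ia}\propto b_{ia}e^{\theta_{ia}+\lambda_a}$ in every row, with $|\theta_{ia}|\le L$ and $|\lambda_a|\le\Lambda$. Here $\lambda_a=\Lambda$ if the count of state $a$ is below $h_a$, and $\lambda_a=-\Lambda$ if it is above. This yields $b/T\le m^*\le Tb$.

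Suppose $\operatorname{hist}(m^*)\ne h$. Then both $\Lambda$ and $-\Lambda$ occur, so the sorted values $\lambda_a$ have a gap of at least $2L$. Let $Q'$ be the set of states above the gap. Every row of $m^*$ gives $Q'$ at least as much probability as the corresponding row of $b$. The count of $Q'$ is therefore at least $\sum_{a\in Q'}h_a$. But $Q'$ contains a state whose count is too low and none whose count is too high, a contradiction. ∎

### Proof of Lemma 8

Expanding $z_{p'}=z'_{p'}+z''_{p'}$ shows that tame vectors satisfy
$$|(w-\bar w)[z]|\le(\gamma A^r+C\eta)\prod_{p'}s_{p'}.\tag{3}$$
Multiplying a tame vector entrywise by a bounded function changes its scale by a constant factor.

Put $\beta=\prod_{p'\ne p}e^{-u_{p'}}$. Let $a(i)$ and $\bar a(i)$ be the means of $w\beta$ and $\bar w\beta$ when $i_p=i$ and the other ports follow $\mu$. Both lie between positive constants, and $K=w\beta/a$ by Eq. (2). Set $\bar K=\bar w\beta/\bar a$, so that
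$$K-\bar K=\frac{(w-\bar w)\beta}{a}-\frac{\bar w\beta\,(a-\bar a)}{a\bar a}.$$

For the first term, absorb $\beta$ and $1/a$ into the vectors and apply Eq. (3). The second term contributes at most
$$C\prod_{p'\ne p}s_{p'}\sum_i|z_p(i)|\,|a(i)-\bar a(i)|.$$
The last sum is the value of $w-\bar w$ on a copy of $z_p$ with changed signs and the vectors $e^{-u_{p'}}\mu_{p'}$. So Eq. (3) applies again. ∎

### Two Consequences of Small Relative Entropy

Let $\pi_j,\pi'_j$ be distributions on $Q$, and put $\kappa=\sum_j\operatorname{KL}(\pi'_j\|\pi_j)$. Recall that $\sum_{j,a}(\sqrt{\pi_{ja}}-\sqrt{\pi'_{ja}})^2\le\kappa$. For a set $\mathcal A$ of pairs $(j,a)$ and a port $p\in c$, let
$$v(j)=\sum_{a:(j,a)\in\mathcal A}d_p(a)\,(\pi'_{ja}-\pi_{ja}).$$
The Cauchy–Schwarz inequality gives
$$\|v\|_1^2\le2\Delta\kappa\sum_{(j,a)\in\mathcal A}d_p(a)\,(\pi_{ja}+\pi'_{ja}).\tag{4}$$

If $\pi,\pi'\le\beta b$ on $\mathcal A$, then $(\pi'-\pi)^2\le4\beta b(\sqrt{\pi'}-\sqrt\pi)^2$ there. Since $\sum_ad_p(a)b_{ja}=M_c\rho_p(j)$, Cauchy–Schwarz over $a$ gives
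$$\|v\|_{\rho_p}^2\le4\beta\Delta M_c\kappa.\tag{5}$$

### Proof of Lemma 9

Write MI for mutual information, and let $\iota(\tau)=\sum_j\mathbb E_S\operatorname{MI}(x_j;x_{S\setminus j})$. Order the objects by independent uniform times in $[0,1]$. The chain rule then gives $\int_0^1\iota=I$. Moreover,
$$\iota'(\tau)=\sum_{i\ne j}\mathbb E_S\operatorname{MI}(x_j;x_i\mid x_{S\setminus\{i,j\}})\ge0.$$
Thus $\iota(1/2)\le2I$, and some $\tau\in[1/4,1/2]$ has $\iota'(\tau)\le8I$. For this choice, $\mathbb E\kappa\le\iota(\tau)\le2I$.

Abbreviate $\nu_p=\mu_p(x)$. The entry $\nu_p(i)$ depends only on $x_i$ and is at most $\Delta/M$. Below, conditioning on $x_S$ includes conditioning on $S$. Define
$$v_p^S=\mathbb E[\nu_p\mathbf 1_{S^c}\mid x_S],\qquad e_J(S)=\Big\|\mathbb E\Big[\bigotimes_{p\in J}\nu_p\mathbf 1_{S^c}\ \Big|\ x_S\Big]-\bigotimes_{p\in J}v^S_p\Big\|_1.$$
We show $\mathbb Ee_J(S)=O((1+\sqrt I)/M)$ by induction. The error is zero for $|J|\le1$.

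Let $J=J'\cup\{p\}$. Fix the index $i$ at port $p$ and condition on $x_i$. Discarding the entries in which another index equals $i$ costs $O(1/M)$ in total. Hence
$$\mathbb Ee_J(S)\le\mathbb E\sum_{i\notin S}\nu_p(i)\Big(e_{J'}(S\cup i)+\sum_{p'\in J'}\|v_{p'}^{S\cup i}-v_{p'}^S\|_1\Big)+O(1/M).$$

For the first term, a change of measure gives
$$\mathbb E\sum_{i\notin S}\nu_p(i)\,e_{J'}(S\cup i)=\frac{1-\tau}\tau\,\mathbb E\sum_{i\in S}\nu_p(i)\,e_{J'}(S)\le3\,\mathbb Ee_{J'}(S).$$

For the second, let $\kappa_i$ be the sum over $j\notin S\cup i$ of the relative entropy of the law of $x_j$ given $x_{S\cup i}$ with respect to its law given $x_S$. Eq. (4) gives
$$\|v_{p'}^{S\cup i}-v_{p'}^S\|_1\le\Delta/M+2\sqrt{\Delta\kappa_i/M}.$$
We also have $\mathbb E\sum_{i\notin S}\kappa_i\le\iota'(\tau)\le8I$. By Jensen's inequality,
$$\mathbb E\sum_{i\notin S}\nu_p(i)\sqrt{\kappa_i}\le\Big(\mathbb E\sum_{i\notin S}\nu_p(i)\kappa_i\Big)^{1/2}\le\sqrt{8\Delta I/M}.$$
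This completes the induction.

Expanding $y_p=\nu_p-\mu_p(m)$ now shows that $\mathbb E\bigotimes(y_p\mathbf 1_{S^c})$ and $\mathbb E\bigotimes z_p$ differ by $O((1+\sqrt I)/M)$. On entries with distinct indices, the former equals $(1-\tau)^{|J|}\mathbb E\bigotimes y_p$. The other entries have total mass $O(1/M)$. ∎

### Proof of Theorem 10

**Lower bound.** Let $m\in\mathcal P$. Among the distributions on state vectors with histogram $h$ and mean $m$, take one of maximum entropy. Such distributions exist because $\mathcal P$ is integral. By duality,
$$\operatorname{Ent}(x)=\inf_\theta\Big(\ln\sum_{\operatorname{hist}(x')=h}e^{\langle\theta,x'\rangle}-\langle\theta,m\rangle\Big).$$

Combined with matrix scaling, the van der Waerden inequality (Egorychev 1981; Falikman 1981) states that $\operatorname{per}A\ge e^{-n}\prod_{i,j}(A_{ij}/D_{ij})^{D_{ij}}$ for positive $A$ and doubly stochastic $D$. Let $A$ have $h_a$ columns equal to $(e^{\theta_{ia}})_i$, and let the corresponding columns of $D$ be $(m_{ia}/h_a)_i$. The sum over $x'$ equals $\operatorname{per}A/\prod_ah_a!$. Stirling's formula gives $\operatorname{Ent}(x)\ge\sum_i\operatorname{Ent}(x_i)-O(\ln n)$, so $I=O(\ln n)$.

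Fix a type with $M=M_c\ge1$, and consider the martingale $\nu^t=\mathbb E[\mu(x)\mid x_1,\dots,x_t]$. At step $t$, the coordinates before $t$ do not change. The expected squared changes of coordinate $t$ sum over $t$ to at most $\Delta/M$ per port. By Eq. (4), the expected squared $\ell_1$ change of the later coordinates is at most
$$\frac{4\Delta}M\sum_{j>t}\operatorname{MI}(x_j;x_t\mid x_1,\dots,x_{t-1})$$
per port. These mutual informations sum over $t$ to $I$. Hence $\sum_t\mathbb E\|\nu^t-\nu^{t-1}\|_1^2=O((1+I)/M)$.

Apply the lower bound in Eq. (1) at each step. The linear terms have mean zero, so $\mathbb EH(x)\ge H(m)-O(1+I)$. The Gibbs variational inequality yields
$$\ln W\ge F(m)-I+\mathbb EH(x)-H(m)\ge F(m)-O(\ln n).$$

**Upper bound.** We choose constants in the order $\eta$, $R$, $A$, $C_*$, and then put $\gamma=\eta/A^r$. The letter $C$ denotes constants independent of these choices. Take a γ-regular partition into $k$ groups, and put $\ell=kq\ln(n+1)$.

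*Step 1: Softening the histogram.* Let $P'$ be the distribution on all of $Q^n$ with weights
$$e^{H(x)-\Lambda\|\operatorname{hist}(x)-h\|_1}\prod_ib_{i,x_i}.$$
Its normalising constant is at least $W$. Given the other states, the law of $x_i$ under $P'$ lies between $b_i/T$ and $Tb_i$.

Condition $P'$ on the most likely table of state counts per group, which has probability at least $e^{-\ell}$. Call the result $P$, with mean $m$ and total correlation $I$. The Gibbs identity for $P$ gives
$$\ln W\le\ell+F^\Lambda(m)+\mathbb E_PH(x)-H(m)-I.$$
By Lemma 6, $F^\Lambda(m)\le\max_{\mathcal P}F$. It remains to show
$$\mathbb E_PH(x)-H(m)\le I+O(\ln n).\tag{6}$$

*Step 2: Comparing $m$ with $b$.* For a set $\mathcal A$ of pairs $(i,a)$, write $x(\mathcal A)$ for the sum of the corresponding entries, and likewise for $m$ and $b$. Revealing the objects one at a time gives
$$\mathbb E_{P'}e^{x(\mathcal A)}\le e^{2Tb(\mathcal A)},\qquad\mathbb E_{P'}e^{-x(\mathcal A)}\le e^{-b(\mathcal A)/(2T)}.$$
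Since $P\le e^\ell P'$, Jensen's inequality yields
$$\frac{b(\mathcal A)}{2T}-\ell\le m(\mathcal A)\le2Tb(\mathcal A)+\ell.$$

Call a pair *heavy* if $m_{ia}>4Tb_{ia}$. The heavy pairs then have total $m$-mass at most $2\ell$. Taking instead the pairs with $d_p(a)>0$ shows
$$\frac{M_c}{2T\Delta}-\ell\le N_p(m)\le\Delta(2TM_c+\ell).$$

Types with $M_c<C_*\ell$ therefore contribute $O(\ln n)$ to Eq. (6). Fix any other type, and write $M=M_c$ and $\mu=\mu(m)$. For large $C_*$, its port masses lie in $[M/C,CM]$. The non-heavy part of $\mu_p$ is at most $C\rho_p$, and its heavy part has mass at most $C/C_*$. So $\mu_p$ is $(A,\eta)$-tame at scale $1$ if $A$ and $C_*$ are large.

*Step 3: Pinning.* Let $K$ be the scaled kernel at $\mu$. Eq. (1) gives
$$\mathbb E_P\Phi(\mu(x))-\Phi(\mu)\le\sum_{|J|\ge2}\mathbb E_PK[y_J,\mu].$$
For each $J$, take $\bar K$ from Lemma 8 at a port $p\in J$. Under $P$, the vector $y_p$ sums to zero on every group, so $\bar K[y_J,\mu]=0$. Lemma 9 then gives
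$$\mathbb E_PK[y_J,\mu]\le C\,\mathbb E\big|(K-\bar K)[z_J,\mu]\big|+C\,\frac{1+\sqrt I}M.\tag{7}$$

*Step 4: Bounding the remaining form.* We claim that, for every $S$ and $x_S$,
$$\big|(K-\bar K)[z_J,\mu]\big|\le C\eta\kappa/M.\tag{8}$$
The left side is at most $C$, so we may assume $\kappa\le M/\eta$. By Eq. (4), $\|z_p\|_1\le s$ for $s=C\min(1,\sqrt{\kappa/M})$ with $C\ge2$. Note that $\kappa/M\le s/\eta$ and $\kappa/M\le s^2/\eta$. Split
$$z_p(j)=\frac1{N_p}\sum_ad_p(a)(\pi_{ja}-m_{ja}),\qquad j\notin S,$$
according to three classes of pairs $(j,a)$.

- *Pairs with $\pi_{ja}>Rm_{ja}$.* Write $\kappa$ as a sum of the non-negative terms $\pi\ln(\pi/m)-\pi+m$. These pairs then have $\pi$-mass at most $\kappa/(\ln R-1)$. They contribute at most $\eta s/2$ in $\ell_1$ if $R$ is large.
- *Other heavy pairs.* By Eq. (4), they contribute at most $C\sqrt{R\ell\kappa}/M\le Cs\sqrt{R/(C_*\eta)}$ in $\ell_1$. This is at most $\eta s/2$ if $C_*$ is large.
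- *All remaining pairs.* Here $\pi,m\le4TRb$. By Eq. (5), they contribute at most $Cs\sqrt{R/\eta}$ in $\|\cdot\|_{\rho_p}$. This is at most $As$ if $A$ is large.

Thus $z_p$ is $(A,\eta)$-tame at scale $s$. Lemma 8 bounds the form by $C\eta s^{|J|}$, which proves Eq. (8) because $|J|\ge2$.

Insert Eq. (8) and $\mathbb E\kappa\le2I$ into Eq. (7), multiply by $N_c(m)\le CM$, and sum over all $J$ and all types. We obtain
$$\mathbb E_PH(x)-H(m)\le C\eta I+C\sqrt I+O(\ln n).$$
Choosing $\eta\le1/(2C)$ and using $C\sqrt I\le I/2+C^2/2$ proves Eq. (6). ∎

### Proof of Theorem 11

With $k=O(1)$ groups, there are at most $(n+1)^{kq}$ cells. By Lemma 6, one of them contains a maximiser $m^*$ of $F$ on $\mathcal P$.

Let $m,m'$ lie in the same cell, and put $y=\mu(m')-\mu(m)$ and $\kappa=\operatorname{KL}(m'\|m)$. Eq. (1) gives
$$F(m')\le F(m)+\langle\nabla(m),m'-m\rangle-\kappa+\sum_cM_c\sum_{|J|\ge2}K_c[y_J,\mu(m)].$$

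Each $\mu_p(m)$ is $(T,0)$-tame at scale $1$. By Eq. (5) and $|y_p|\le T\rho_p$,
$$\|y_p\|_1\le\|y_p\|_{\rho_p}\le C\min\big(1,\sqrt{\kappa/M_c}\big).$$
Lemma 8, applied at a port $p\in J$, therefore gives $M_c|(K_c-\bar K)[y_J,\mu(m)]|\le C\gamma\kappa$. The group sums of $y_p$ have total absolute value at most $\Delta kq/M_c$, so $M_c|\bar K[y_J,\mu(m)]|=O(1)$. For a sufficiently small constant $\gamma$, it follows that
$$F(m')\le F(m)+\langle\nabla(m),m'-m\rangle+O(1).\tag{9}$$

The cell has squared diameter at most $2n$, and $\|\nabla(m)\|_2^2=O(n)$. Projection does not increase the distance to $m^*$, so the iterates satisfy
$$\langle\nabla(m^t),m^*-m^t\rangle\le\frac n2\Big(\|m^t-m^*\|_2^2-\|m^{t+1}-m^*\|_2^2\Big)+O(1).$$
The right side averages to $O(1)$ over $n^2$ steps. By Eq. (9), some iterate has $F(m^t)\ge F(m^*)-O(1)$.

It remains to check numerical precision. Every positive entry $b_{ia}$ is used by an integer point $x\in\mathcal P$. In terms of the original tables, this gives
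$$b_{ia}\ge\prod_jb_{j,x_j}\ge\frac{\prod_jf_j(x_j)}{(q\max f)^n},$$
so $\ln(1/b_{ia})$ is polynomially bounded. Convex programming finds a rational point of $\mathcal P$ within a factor $e^{\pm1/n}$ of $b$ in every entry. Using this point in place of $b$ changes $\ln W$ and $F$ by $O(1)$.

The objective defining $\Phi$ is strongly convex in $U\in L^2(\otimes\mu_p)$ on uniformly bounded functions. A near-minimiser and Eq. (2) thus give $u$ to inverse-polynomial accuracy, up to additive constants that do not affect directions within $\mathcal P$. Rounding errors of this size change the estimates above by $O(1)$. ∎
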